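# Optimal Pairing of Gaussian Fuselage Batches under Sparse $L_\infty$ Shape Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Cao, Hunt, Huo and Shi close the gap between two fuselage sections with a few actuators whose positions are chosen for that particular pair. We ask what is gained when the pairs are chosen as well. There are $N$ front and $N$ rear sections, and each joint receives $M$ actuators. We assume a fixed linear response, no limit on the forces, and independent Gaussian shapes with a common covariance on a $D$-dimensional space that contains the actuator responses. Put $d=D-M\ge1$ and let $N\to\infty$.

If all joints use one placement, the best pairing leaves a maximum gap of order at least $(\log N)^{-1/2}$. Suppose instead that the placement may vary, that the admissible placements together span the shape space, and that the batches have equal means. Then the optimal maximum gap is $N^{-(1-\kappa)/d+o(1)}$, where $\kappa<1$ is the worst relative squared error of $M$-term approximation in the Mahalanobis norm. After rescaling, it has a Fréchet limit law. One pairing attains it while also having an average gap of the optimal order $N^{-1/d}$. This includes $d=1,2$, where classical optimal matching is slower. All these conclusions persist when the means differ, up to a sharp threshold beyond which the maximum gap does not tend to zero.

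## 1 Introduction

Sections of a composite fuselage leave the factory with slightly different shapes, and actuators must push two of them into agreement before they are joined. Du, Yue, Hunt and Shi [10] select actuator positions that bring each section toward its design shape. Du, Cao, Hunt, Huo and Shi [9] observe that the two sections need only agree with each other. They select the positions separately for each pair and minimize the largest remaining gap. In their case study, the pairs are drawn at random from a stock of twenty sections.

Once the target shape depends on the pair, it is natural to ask which sections should be joined, and how small the worst gap in a batch can then be. Choosing mates for measured parts is known as selective assembly. Mease, Nair and Sudjianto [14] study optimal binning, Tan and Wu [21] use assignment problems, and Rezaei Aderiani [17] treats individualized assembly of scanned parts. We know of no analysis in which a sparse correction is also selected for each pair.

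The two freedoms reinforce each other. With one placement, some sections are extreme in a direction that the actuators cannot move. They need an equally extreme partner, and such partners are rare. With enough placements, every section can be moved part of the way toward the crowded centre of the distribution, where accurate partners are plentiful. The difficulty is that a partner used there is missing elsewhere. We show that this competition does not increase the maximum gap at all.

We work with a fixed linear model, unrestricted forces, Gaussian batches of common covariance, and placements that together span the shape space. For equal means and large batches we prove the following.

1. The optimal maximum gap decays polynomially, with an explicit exponent and a Fréchet limit law. With probability tending to one, it equals the gap between the hardest section and its best partner.
2. One optimal pairing also has the smallest possible order of average gap.

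We then determine how far the means may differ, as they might for two suppliers. Both conclusions hold below a sharp threshold, even if no placement can correct the difference of the means.

### 1.1 Notations

For a matrix $X$, $X_S$ consists of the columns indexed by $S$. The letters $c,C$ denote positive constants that may depend on the model but not on $N$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 1.2 Outline

Section 2 formulates the pairing problem and relates it to random matching. Section 3 states the results, and Section 4 discusses computation. Section 5 solves an example in closed form, and Section 6 concludes. The proofs are in the Appendix.

## 2 Physical model

In the model of [9], two sections have deviations $\psi_1,\psi_2$ and displacement matrices $U_1,U_2$. Given a weight matrix $B$, the weighted gap after applying forces $\beta$ is $z-X\beta$, where
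$$z=B(\psi_2-\psi_1),\qquad X=[BU_1,-BU_2]\in\mathbb R^{n\times p}.$$

Let $\mathcal S$ be a nonempty family of admissible placements. Each is a set $S$ of $M$ sites for which $X_S$ has rank $M$. Let $V_1,\dots,V_K$ be the distinct column spaces of these matrices. The smallest maximum gap attainable for the pair is
$$g(z)=\min_{\ell\le K}g_\ell(z),\qquad g_\ell(z)=\min_{v\in V_\ell}\|z-v\|_\infty .$$

Now let $x_1,\dots,x_N$ and $y_1,\dots,y_N$ be the weighted deviations of $N$ front and $N$ rear sections, with the same $X$ for every pair. A pairing is a permutation $\pi$. Its maximum gap and its average gap of order $q\ge1$ are
$$\mathrm{MG}(\pi)=\max_i g(x_i-y_{\pi(i)}),\qquad \mathrm{AG}_q(\pi)=\Big(\frac1N\sum_i g(x_i-y_{\pi(i)})^q\Big)^{1/q}.$$
Our main object is $\Delta_N=\min_\pi \mathrm{MG}(\pi)$. No section can do better than with its best partner, so
$$\Delta_N\ge L_N:=\max\Big\{\max_i\min_j g(x_i-y_j),\ \max_j\min_i g(x_i-y_j)\Big\}.$$

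When $K=1$, the cost is a norm on a quotient space, and this is the classical random matching problem. For uniform samples, the average cost was studied by Ajtai, Komlós and Tusnády [1], and the maximum cost by Leighton and Shor [13] and Shor and Yukich [19]. See [2, 6] for recent developments. For standard Gaussian samples in dimension $d$, the expected optimal $\mathrm{AG}_q^q$ has order
$$N^{-q/2}\ \ (d=1,\ q<2),\qquad \Big(\frac{\log N}{N}\Big)^{q/2}\ \ (d=2,\ q<2),\qquad N^{-q/d}\ \ (d\ge3,\ q<d). \tag{1}$$
See Ledoux and Zhu [12] and the references there.

When $K\ge2$, the cost is the distance to a union of subspaces. It is not convex and violates the triangle inequality, so these results do not determine its behaviour. Cuturi, Klein and Ablin [7] study transport with sparse displacements through convex costs, which is a different problem.

Two other lines of work are close in spirit. For independent edge costs, the analogue of $\Delta_N=L_N$ is the hitting time theorem of Bollobás and Thomason [5]. The benefit of a second option is familiar from balanced allocations [3] and from hashing into two short windows [8].

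## 3 Theoretical Results

### 3.1 Model in statistical language

Let $E\subseteq\mathbb R^n$ be a subspace of dimension $D$ that contains the columns of $X$. Assume $1\le M<D$ and put $d=D-M$. We take two independent i.i.d. sequences
$$x_i\sim\mu=\mathcal N(m,\Sigma),\qquad y_j\sim\gamma=\mathcal N(0,\Sigma),$$
where $\Sigma$ has range $E$ and $m\in E$. Everything except $N$ is fixed.

Equip $E$ with the norm $|z|=(z^T\Sigma^+z)^{1/2}$, so that $\gamma$ is its standard Gaussian measure. Let $Q_\ell$ and $P_\ell$ be the orthogonal projections of $E$ onto $V_\ell$ and $V_\ell^\perp$. Define
$$\kappa=\max_{|u|=1}\min_\ell|P_\ell u|^2,\qquad \theta=\frac{1-\kappa}{d}.$$
Finitely many proper subspaces cannot cover $E$, so $\kappa>0$. Moreover, $\kappa<1$ exactly when $V_1+\dots+V_K=E$.

Let $\mathcal T$ be the set of $m'\in E$ for which $\mathcal N(m',\Sigma)$ and $\gamma$ have a coupling $(\xi,\zeta)$ with $g(\xi-\zeta)=0$ almost surely. We measure the offset between the batches by
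$$\tau(m)=\inf\{t>0:m/t\in\mathcal T\}.$$
Thus $\tau(0)=0$ and $\tau(tm)=t\tau(m)$ for $t>0$.

### 3.2 Main results

#### 3.2.1 Spanning and offset assumption

**Assumption 3.1.** $\kappa<1$ and $\tau(m)<1$.

For a single placement, taking expectations shows that $\mathcal T=V_1$. Spanning placements tolerate small offsets in every direction.

**Proposition 3.2.** *If $\kappa<1$, then $\mathcal T$ contains a neighbourhood of the origin in $E$. Hence Assumption 3.1 holds for all sufficiently small $m$.*

#### 3.2.2 Maximum gap

Put $\omega_\ell=(2\pi)^{-d/2}\operatorname{vol}_d\{z\in V_\ell^\perp:g_\ell(z)\le1\}$ and
$$W(z)=\sum_\ell\omega_\ell e^{-|P_\ell z|^2/2},\qquad H(s)=\int e^{-sW}\,d\mu .$$
The function $H$ is continuous and strictly decreasing from $1$ to $0$. Define $a_N>0$ by $2N\,H(Na_N^d)=1$.

**Theorem 3.3.** *Under Assumption 3.1, $\Delta_N=L_N$ w.h.p. Moreover, $a_N=N^{-\theta+o(1)}$, and for every $t>0$,*
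$$\mathbb P(\Delta_N\le ta_N)\longrightarrow\exp(-t^{-d/\kappa}).$$

No general position condition is imposed on the subspaces. Although the loss is $\ell_\infty$, the exponent is determined by the least squares quantity $\kappa$.

#### 3.2.3 Average gap

**Theorem 3.4.** *Under Assumption 3.1 there is a pairing $\hat\pi$ with $\mathrm{MG}(\hat\pi)=\Delta_N$ such that, for each fixed $1\le q<d/\kappa$, w.h.p.*
$$cN^{-1/d}\le\min_\pi \mathrm{AG}_q(\pi)\le \mathrm{AG}_q(\hat\pi)\le C_qN^{-1/d}.$$
*For $q>d/\kappa$, $N^{1/d}\min_\pi\mathrm{AG}_q(\pi)\to\infty$ in probability.*

Compared with (1), the mean gap improves from $N^{-1/2}$ to $N^{-1}$ when $d=1$. The Ajtai–Komlós–Tusnády logarithm disappears when $d=2$. For $d\ge3$, the range of exponents grows from $q<d$ to $q<d/\kappa$.

#### 3.2.4 Necessity of the assumption

**Theorem 3.5.**

*(a) If $\kappa=1$, in particular if $K=1$, then $\Delta_N\ge\varepsilon_N/\sqrt{\log N}$ w.h.p. for every sequence $\varepsilon_N\downarrow0$.*

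*(b) If $\tau(m)>1$, then $\liminf_N\Delta_N>0$ almost surely.*

## 4 Algorithm

The pairing can be computed without knowing $m$ or $\Sigma$.

1. Compute the $N^2$ gaps $g(x_i-y_j)$, each by $K$ linear programs.
2. Find $\Delta_N$ by bisection over these values, testing for a perfect matching at each step.
3. Using only pairs of gap at most $\Delta_N$, solve the assignment problem with costs $g^q$.

Under Assumption 3.1, the output satisfies the bounds of Theorems 3.3 and 3.4 for the chosen $q<d/\kappa$.

The number $K$ can be large. The enumeration can be replaced by a thresholded variant of the estimator in [9]. Minimize $\|z-X\beta\|_\infty+\lambda\|\beta\|_1$, keep the $M$ coefficients of largest magnitude, and refit on those sites. Call the resulting gap $\tilde g(z)$.

**Proposition 4.1.** *Suppose that the columns of $X$ span $E$ and that all sets of $M$ sites are admissible. Suppose also that $\|\nu_S\|_1<\|\nu_{S^c}\|_1$ whenever $|S|=M$ and $0\ne\nu\in\ker X$. For sufficiently small $\lambda>0$, we have $g\le\tilde g\le Cg$ on $E$.*

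The kernel condition holds if the restricted eigenvalue assumption of [9] holds for every support of size $M$. Under these hypotheses the rates above remain valid for $\tilde g$. We do not claim the exact limit law for $\tilde g$.

## 5 Case study

### 5.1 Setting and results

Take $X=\Sigma=\mathrm{Id}_D$ with all placements admissible. Each actuator then corrects one measurement, and $g(z)$ is the $(M+1)$-st largest of the $|z_i|$. The $d$ smallest squared coordinates of a unit vector sum to at most $d/D$, with equality when all are equal. Hence
$$\kappa=\frac dD,\qquad\theta=\frac1d-\frac1D,$$
and the Fréchet index is $D$. The smallest case is fully explicit.

**Proposition 5.1.** *Let $D=2$ and $M=1$, so that $g(z)=\min(|z_1|,|z_2|)$.*

*(a) If $m=0$, then $\mathbb P(\sqrt{N\log N}\,\Delta_N\le t)\to e^{-2/t^2}$ for $t>0$.*

*(b) If $m=(a,a)$ with $a\ge0$, then $\tau(m)=a/a_*$, where $a_*=2\Phi^{-1}(2^{-1/2})\approx1.09$.*

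For example, let the suppliers differ by one standard deviation in both coordinates. One actuator in a fixed position leaves a mean gap bounded away from zero. One movable actuator gives a maximum gap of $N^{-1/2+o(1)}$ and a mean gap of order $1/N$.

### 5.2 Discussions

These results are asymptotic, and $\theta$ is small when $d$ is large. They are most relevant when a few modes describe the variation. They do not predict a numerical gain for the twenty sections in [9]. In that study $U_1=U_2$ has 18 columns and $M=18$, so every full-rank placement has the same column space. The gain found here requires placements with different column spaces.

## 6 Conclusions

For Gaussian batches and spanning placements, choosing both partners and actuator positions makes the maximum gap decay polynomially. With one placement it decays at best logarithmically. The same choice removes the low-dimensional losses of classical matching and absorbs a supplier offset whenever $\tau(m)<1$. We have not treated the boundary cases $\tau(m)=1$ and $q=d/\kappa$, limits on the forces, or dimensions that grow with $N$.

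# Appendix

We first find the law of $L_N$. We then give each extreme section its best partner, and pair the other sections using an expansion property that comes from the Brascamp–Lieb inequality.

## A Proofs in Section 3.2

Assumption 3.1 is in force in A.1–A.6.

### A.1 Preliminaries

The reflection $z\mapsto m-z$ exchanges $\mu$ and $\gamma$ and preserves gaps. Every statement about front points therefore has a mirror statement about rear points.

We have $c|P_\ell z|\le g_\ell(z)\le C|P_\ell z|$. An *$\ell$-cylinder* is a Borel set invariant under translation by $V_\ell$. An example is the tube $T_\ell(z,r)=\{z':g_\ell(z'-z)\le r\}$. Both its $\mu$-measure and its $\gamma$-measure are at most $\omega_\ell r^d$. If $r(1+|z|)\le1$, then
$$\gamma(T_\ell(z,r))=\omega_\ell r^de^{-|P_\ell z|^2/2}\big(1+O(r(1+|z|))\big). \tag{2}$$
For $\ell\ne\ell'$ we have $P_{\ell'}Q_\ell\ne0$, because the subspaces are distinct and have equal dimension. If $y\sim\gamma$, then $Q_\ell y$ is Gaussian and independent of $P_\ell y$. Thus, uniformly in $z$,
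$$\mathbb P\big(y\in T_{\ell'}(z,r)\mid P_\ell y\big)\le Cr. \tag{3}$$

Put $\rho=N^{-\theta/4}$ and $\epsilon=\theta/100$. A sample point is *outer* if its squared distance from the mean of its law exceeds $2(1-\epsilon)\log N$. This has probability $N^{-1+\epsilon+o(1)}$. So w.h.p. there are at most $N^{2\epsilon}$ outer points.

Two points $z,z'$, from either batch, are *close* if $|P_\ell(z-z')|\le\sqrt\rho$ for some $\ell$. Given its distance from the mean, an outer point is uniform on a sphere of radius at least one in dimension $D\ge2$. It lies in a given slab of width $2\sqrt\rho$ with probability at most $C\rho^{1/4}$. Hence
$$\mathbb E\,\#\{\text{close pairs of outer points}\}\le N^{2\epsilon-\theta/16+o(1)}\le N^{-c}. \tag{4}$$

### A.2 The law of $L_N$

**Lemma A.1.** *As $s\to\infty$, $-sH'(s)/H(s)\to1/\kappa$. Consequently $H(ts)/H(s)\to t^{-1/\kappa}$ for $t>0$, $H(s)=s^{-1/\kappa+o(1)}$, and $a_N=N^{-\theta+o(1)}$.*

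*Proof.* Put $\sigma=2\log s$ and let the unit vector $u$ attain $\kappa$. On the unit ball centred at $(\sqrt\sigma+1)u/\sqrt\kappa$, every $|P_\ell z|^2$ is at least $\sigma$, so $sW\le C$. Therefore $H(s)\ge s^{-1/\kappa-o(1)}$.

Let $\mathbb E_s$ denote expectation under $e^{-sW}d\mu/H(s)$, so that $-sH'/H=\mathbb E_s[sW]$. Fix a small $\eta>0$ and set
$$\Omega=\{z:\min_\ell|P_\ell z|^2\ge(1-\eta)\sigma,\ \ \kappa|z|^2\le(1+\eta)\sigma\}.$$
Where the first condition fails, $sW\ge cs^\eta$. The integral of $(1+|z|^2)\,d\mu$ over the set where the second fails is $s^{-(1+\eta)/\kappa+o(1)}$, and always $(1+sW)e^{-sW}\le1$. With the lower bound on $H$, these facts give
$$\mathbb E_s\big[(1+|z|^2)(1+sW)\mathbf 1_{\Omega^c}\big]\to0. \tag{5}$$

Integrating the divergence of $z\exp(-sW(z)-|z-m|^2/2)$ over $E$ yields
$$\mathbb E_s\Big[s\sum_\ell\omega_\ell|P_\ell z|^2e^{-|P_\ell z|^2/2}\Big]=\mathbb E_s\big[|z|^2-\langle m,z\rangle\big]-D .$$
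On $\Omega$ we have $(1-\eta)\sigma\le\kappa|z|^2\le(1+\eta)\sigma$. By (5), the right side is $(1+O(\eta)+o(1))\sigma/\kappa$.

On $\Omega$, each $\ell$ satisfies either $\big||P_\ell z|^2-\sigma\big|\le\eta\sigma$, or both $se^{-|P_\ell z|^2/2}\le s^{-\eta}$ and $|P_\ell z|^2\le C\sigma$. By (5), the left side is $(1+O(\eta))\sigma\,\mathbb E_s[sW]+o(\sigma)$.

Letting $s\to\infty$ and then $\eta\to0$ proves the first claim. The claims about $H$ follow by integrating in $\log s$, and they give $Na_N^d=N^{\kappa+o(1)}$. ∎

**Lemma A.2.** *For $t>0$, $\mathbb P(L_N\le ta_N)\to\exp(-t^{-d/\kappa})$.*

*Proof.* We use Poisson approximation for isolated points, as is usual for nearest-neighbour extremes (compare [16]). Put $r=ta_N$ and $s=Nr^d=N^{\kappa+o(1)}$. A point is *isolated* if it has no partner with gap at most $r$. Then $L_N\le r$ exactly when no point is isolated.

By (2) and (3), uniformly for $|z|^2\le4\log N$,
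$$N\gamma\Big(\bigcup_\ell T_\ell(z,r)\Big)=sW(z)\big(1+O(r\sqrt{\log N})\big).$$
Let $\mathcal D=\{z:|z|^2\le4\log N,\ sW(z)\le3\log N\}$. Call $x_i$ a *candidate* if $x_i\in\mathcal D$, and $y_j$ a candidate if $m-y_j\in\mathcal D$. The expected number of isolated non-candidates is $o(1)$, and $N\int_{\mathcal D^c}e^{-sW}d\mu=o(1)$.

Since $W(z)\ge ce^{-\kappa|z|^2/2}$, points of $\mathcal D$ satisfy $|z|^2\ge(2-o(1))\log N$. Thus candidates are outer, and $N\mu(\mathcal D)\le N^{o(1)}$.

Fix $j\ge1$. By (4), the expected number of ordered $j$-tuples of distinct candidates that contain a close pair is at most $N^{-c+o(1)}$.

Now condition on the positions of a tuple with no close pair. No two of its points have gap at most $r$, and their tubes of equal type are disjoint. By (3), two tubes of different types overlap in a fraction $O(r)$ of either. The other sample points are independent. So all $j$ points are isolated with probability $(1+o(1))\prod e^{-sW(z)}$, uniformly, where $z$ runs over the positions and rear positions are reflected.

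The $j$-th factorial moment of the number of isolated candidates is therefore
$$(1+o(1))\big(2NH(s)\big)^j+o(1)\longrightarrow t^{-jd/\kappa},$$
by Lemma A.1. This number converges to a Poisson variable of mean $t^{-d/\kappa}$. ∎

### A.3 An inequality for cylinders

Given an $\ell$-cylinder $\mathcal C_\ell$ for each $\ell$, put $J=\bigcap_\ell\mathcal C_\ell$ and $U=\bigcup_\ell\mathcal C_\ell$.

We use the geometric Brascamp–Lieb inequality of Ball and Barthe [4] in its Gaussian form. If $a>0$, $a\sum_\ell P_\ell\preceq\mathrm{Id}$ and $f_\ell\ge0$, then
$$\int\prod_\ell f_\ell(P_\ell z)^a\,d\gamma\le\prod_\ell\Big(\int f_\ell(P_\ell z)\,d\gamma\Big)^a .$$
The usual statement assumes that the weighted projections sum to the identity. One reduces to it by adding weighted rank-one projections that carry constant functions.

Since $\kappa<1$, we have $\|\sum_\ell P_\ell\|<K$. Put $b=K/\|\sum_\ell P_\ell\|>1$. Applying the inequality to indicators, and then Hölder's inequality to $d\mu/d\gamma$, gives
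$$\gamma(J)\le\gamma(U)^b,\qquad \mu(J)\le C\gamma(U)^{(1+b)/2}. \tag{6}$$
This uses only $\kappa<1$, and $C$ is uniform over bounded $m$.

For a radius $R$, define
$$\Lambda(z)=\{\ell:\ |z|\le R\ \text{ or }\ |P_\ell z|^2\le\kappa|z|^2\},\qquad I=\{z:\ z\in\mathcal C_\ell\text{ for all }\ell\in\Lambda(z)\}.$$
The set $\Lambda(z)$ is never empty. It lists the placements that we let $z$ use.

**Lemma A.3.** *There are $R<\infty$ and $\delta\in(0,1/4]$ such that $\mu(I)\le(1-\delta)\gamma(U)$ for all cylinders with $\gamma(U)\le3/4$.*

*Proof.* We first bound $\mu(J)$. By (6), there is $u_0\in(0,1/2)$ such that $\mu(J)\le\gamma(U)/2$ when $\gamma(U)\le u_0$. For $u_0\le\gamma(U)\le3/4$, (6) gives $\gamma(U\setminus J)\ge\alpha$ for a constant $\alpha>0$.

In this second range, choose $t\in(0,1)$ with $m/t\in\mathcal T$. Take the corresponding coupling $(\xi,\zeta)$, and let $\ell_*$ be the first index with $\xi-\zeta\in V_{\ell_*}$. For an independent $\chi\sim\gamma$, set
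$$x=t\xi+\sqrt{1-t^2}\,\chi\sim\mu,\qquad y=t\zeta+\sqrt{1-t^2}\,\chi\sim\gamma .$$
Then $x\in\mathcal C_{\ell_*}$ if and only if $y\in\mathcal C_{\ell_*}$. Hence
$$\gamma(U)-\mu(J)=\mathbb P(x\in\mathcal C_{\ell_*}\setminus J)+\mathbb P(y\in U\setminus\mathcal C_{\ell_*}).$$
The two sets on the right partition $U\setminus J$. Fix a ball of $\gamma$-measure at least $1-\alpha/2$, and a compact set that contains $(\xi,\zeta)$ with probability at least $1/2$. Given $(\xi,\zeta)$ in that compact set, the conditional laws of $x$ and of $y$ are at least $c\gamma$ on the ball. Thus $\gamma(U)-\mu(J)\ge c\alpha/4$.

Combining the two ranges, $\mu(J)\le(1-2\delta)\gamma(U)$ for some $\delta\in(0,1/4]$.

A point of $I\setminus J$ has $|z|>R$. It lies in some $\mathcal C_\ell$ for which $|Q_\ell z|^2\ge(1-\kappa)|z|^2$. We have $d\mu/d\gamma\le e^{|m||z|}$, and $P_\ell z$ and $Q_\ell z$ are independent under $\gamma$. Therefore
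$$\mu(I\setminus J)\le\sum_\ell\gamma(\mathcal C_\ell)\int_{|Q_\ell z|^2\ge(1-\kappa)R^2}e^{|m||Q_\ell z|/\sqrt{1-\kappa}}\,d\gamma .$$
For large $R$ this is at most $\delta\gamma(U)$. ∎

### A.4 Cells and reserved pairs

Fix $R$ and $\delta$ as in Lemma A.3. Let $1\le k\le k_*:=\log^2N$. In each $V_\ell^\perp$, take the dyadic cubes of side in $(\rho/2,\rho]$ that meet the ball $|z|^2\le(1+\kappa)\log N$. On each, the Gaussian density is constant up to a factor $1+o(1)$. Each has measure at least $cN^{-1+(1-\kappa)/4}\gg k/N$.

Subdivide these cubes dyadically, stopping when the measure is first at most $k/N$. The preimages under $P_\ell$ of the resulting cubes are the *cells of level $k$ and type $\ell$*. Cells of equal level and type are disjoint, and each has $\gamma$-measure between $2^{-d-1}k/N$ and $k/N$.

W.h.p. $\kappa|x_i|^2\le(1+\kappa)\log N$ for all $i$. Then each $x_i$ lies in a cell of every level and of every type in $\Lambda(x_i)$.

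Define a bipartite graph $\mathcal G_k$ by joining $x_i$ to $y_j$ when they share a level-$k$ cell whose type is in $\Lambda(x_i)$. Also add the edges given by the mirror rule. The measure of a cell bounds the side of its cube, so every edge satisfies
$$g(x_i-y_j)\le C(k/N)^{1/d}\max\{h(x_i),h(m-y_j)\},\qquad h(z):=e^{\kappa|z|^2/(2d)}. \tag{7}$$

Pair each outer point with its best partner, and call all points in these pairs *reserved*.

**Lemma A.4.** *W.h.p. the reserved pairs are disjoint, and each cell of level $k_*$ contains at most $C$ reserved rear points.*

*Proof.* By (4) and Lemma A.2, w.h.p. there are at most $N^{2\epsilon}$ outer points, no two of them are close, and $L_N\le\rho$. Then the partner of an outer point is not outer.

Let $y(x,\ell)$ be the rear point that minimizes $g_\ell(x-\cdot)$. The best partner of an outer front point $x$ is $y(x,\ell)$ for some $\ell$, which we call its type, and it lies in $T_\ell(x,\rho)$. Two outer points cannot share a partner with the same type, since they would be close.

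The index of $y(x,\ell)$ depends only on $x$ and $(P_\ell y_j)_j$. Given the front sample, (3) therefore shows that $y(x,\ell)\in T_{\ell'}(x',\rho)$ with probability at most $C\rho$ for $\ell'\ne\ell$. The union bound over outer $x,x'$ is $CN^{4\epsilon}\rho=o(1)$. With the mirror argument, this proves disjointness.

A cell of type $\ell$ contains at most one outer rear point and at most one rear partner of type $\ell$, since otherwise two outer points are close. Its other reserved rear points lie in tubes $T_{\ell'}(x,\rho)$ with $x$ outer and $\ell'\ne\ell$. By (3), these tubes meet the cell in $\gamma$-measure at most $CN^{2\epsilon}\rho k_*/N\le N^{-1-\theta/5}$.

Given the front sample, this set contains $j$ or more rear points with probability at most $N^{-j\theta/5}$. Take $j=\lceil10/\theta\rceil$ and sum over the at most $CN$ cells. ∎

### A.5 Expansion

For constants $c_0>0$ and $k_0\in\mathbb N$, put $k_1=\lfloor(\log N)/(2c_0)\rfloor$. We use the levels $k_0,k_0+1,\dots,k_1$ and $k_*$. Set $n_k=2Ne^{-c_0k}$ for $k\le k_1$, and $n_{k_*}=1$.

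**Lemma A.5.** *Let $\eta=\delta/6$. For small $c_0$ and then large $k_0$, w.h.p. the following holds at every level $k$. Every set $A$ of unreserved points from one batch, with $n_k\le|A|\le N/2$, has at least $(1+\eta)|A|$ unreserved neighbours in $\mathcal G_k$.*

*Proof.* By reflection it suffices to treat front sets. Given a collection of level-$k$ cells, let $\mathcal C_\ell$ be the union of those of type $\ell$. Form $I$ and $U$ as in A.3, and put $w=N\gamma(U)$.

With $K'=2^{d+1}K$, the collection has at most $K'w/k$ cells, out of at most $K'N/k$. So for an integer $1\le t\le N$, at most $(eN/t)^{K't/k}$ collections have $w\le t$.

We always have $N\mu(I)\le4w/3$, by Lemma A.3 if $w\le3N/4$ and trivially otherwise. For a collection with $w\le t$, Bernstein's inequality shows that
$$\#\{i:x_i\in I\}\le N\mu(I)+\eta t,\qquad\#\{j:y_j\in U\}\ge w-\eta t, \tag{8}$$
except with probability $2e^{-\eta^2t/4}$.

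Put $t_k=Ne^{-c_0k}\ge\sqrt N$ for $k\le k_1$, and $t_{k_*}=k_*/K'$. Choose $c_0,k_0$ so that $K'(c_0+1/k_0)\le\eta^2/8$ and $e^{-c_0k_0}\le1/5$. For large $N$ and $t\ge t_k$, the number of collections is at most $e^{\eta^2t/8}$ at every level. Summing over $t$ and over the $O(\log N)$ levels, w.h.p. (8) holds for all collections and all integers $\max(w,t_k)\le t\le N$.

Given $A$, take the cells that contain some $x\in A$ and have type in $\Lambda(x)$. Then $A\subseteq I$, and every rear point in $U$ is a neighbour of $A$.

We claim that $w\ge t_k$. At level $k_*$ this holds because the collection is nonempty. At the other levels, $w<t_k$ and (8) would give $|A|\le(4/3+\eta)\lceil t_k\rceil<n_k$.

Apply (8) with $t=\lceil w\rceil\le2w$. If $w\le3N/4$, Lemma A.3 gives
$$|A|\le(1-\delta+2\eta)w=(1-4\eta)w.$$
If $w>3N/4$, the same bound follows from $|A|\le N/2$.

The set $U$ contains $o(w)$ reserved rear points. For $k\le k_1$ this is because $N^{2\epsilon}=o(\sqrt N)$. At level $k_*$, Lemma A.4 bounds their number by $CK'w/k_*$. So $A$ has at least $(1-3\eta)w\ge(1+\eta)|A|$ unreserved neighbours. ∎

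### A.6 Proof of Theorems 3.3 and 3.4

Work on the events above and remove the reserved pairs. The two batches remain equal in size. We use the principle that expansion gives short augmenting paths [15].

*Short paths.* Suppose a matching of the unreserved points leaves at least $n_k$ points unmatched on each side. Direct the edges of $\mathcal G_k$ from front to rear, and the matching edges from rear to front. We claim that a directed path of length at most $Ck$ leads from an unmatched front point to an unmatched rear point.

Explore forward from the unmatched front points. Until an unmatched rear point is reached, all neighbours of the reached front points have distinct mates. By Lemma A.5, the reached front set grows by a factor $1+\eta$ every two steps, until it exceeds $N/2$. This takes $O(\log(eN/n_k))=O(k)$ steps.

Exploring backward from the unmatched rear points likewise gives either a path or more than $N/2$ rear points. Any $\lfloor N/2\rfloor$ front points have more than $N/2$ neighbours, so an edge joins the two explorations. This proves the claim. A shortest such path is augmenting.

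*Construction.* Start with the empty matching and take the levels in increasing order. At level $k$, augment along such paths until fewer than $n_k$ points per side are unmatched. After level $k_*$ the matching is perfect. Together with the reserved pairs it defines $\hat\pi$. If $e_k$ is the number of edges added at level $k$, then
$$e_k\le CkNe^{-c_0k}\quad(k\le k_1),\qquad e_{k_*}\le C\sqrt N\log^2N. \tag{9}$$

*Maximum gap.* Reserved pairs have gap at most $L_N$. Unreserved points are not outer, so by (7) every other pair has gap at most
$$C(k_*/N)^{1/d}N^{\kappa(1-\epsilon)/d+o(1)}=N^{-\theta-\kappa\epsilon/d+o(1)}.$$
By Lemmas A.1 and A.2, this is less than $L_N$ w.h.p. Thus $\mathrm{MG}(\hat\pi)=L_N=\Delta_N$ w.h.p., and the same lemmas complete the proof of Theorem 3.3. On the exceptional event, let $\hat\pi$ be any minimizer of $\mathrm{MG}$.

*Average gap.* W.h.p. every cell of level $k_*$ contains a rear point, since each is empty with probability at most $e^{-c\log^2N}$. The mirror statement also holds. Each outer point thus has a neighbour in $\mathcal G_{k_*}$ through one of its own cells, and its best partner is at least as good. Hence the reserved pairs satisfy (7) with $k=k_*$. Include them in $e_{k_*}$, which leaves (9) valid.

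Choose $q<q'<d/\kappa$. Then $\int h^{q'}d\mu<\infty$, so w.h.p.
$$\sum_ih(x_i)^{q'}+\sum_jh(m-y_j)^{q'}\le CN.$$
Group the final pairs by the level at which they were last added. They are disjoint, so (7), Hölder's inequality and (9) give
$$\mathrm{AG}_q(\hat\pi)^q\le C\sum_k(k/N)^{q/d}(e_k/N)^{1-q/q'}\le CN^{-q/d}.$$

*Lower bounds.* Given the rear sample, $\bigcup_{j,\ell}T_\ell(y_j,r)$ has $\mu$-measure at most $CNr^d$. This is at most $1/4$ for $r=cN^{-1/d}$. W.h.p. half of the front points lie outside this set, and then every pairing has $\mathrm{AG}_q\ge r/2$.

Finally, $\mathrm{AG}_q(\pi)\ge N^{-1/q}\Delta_N$ for every $\pi$. For $q>d/\kappa$ we have $N^{1/d-1/q}a_N=N^{\kappa/d-1/q+o(1)}\to\infty$, so Theorem 3.3 gives the last assertion. ∎

### A.7 Proof of Proposition 3.2

Strassen's theorem [20] says that a coupling supported on a closed relation exists exactly when every compact set has first measure at most the second measure of its image. Here the image of $A$ is $\bigcup_\ell(A+V_\ell)$. Hence $m\in\mathcal T$ if and only if
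$$\mu\Big(\bigcap_\ell\mathcal C_\ell\Big)+\gamma\Big(\bigcap_\ell\mathcal C_\ell^c\Big)\le1\quad\text{for all cylinders }\mathcal C_\ell. \tag{10}$$
Indeed, under a zero-gap coupling the two events are disjoint. Conversely, take $\mathcal C_\ell=A+V_\ell$.

Suppose that $|m|\le1$ and (10) fails. One of its terms exceeds $1/2$, and by reflection we may assume it is the second. Then $u=\gamma(U)<1/2$ and $\mu(J)>u$. The second bound in (6) forces $u\ge u_0>0$, uniformly in $m$.

The total variation distance between $\mu$ and $\gamma$ is at most $|m|$. The first bound in (6) thus gives $u<u^b+|m|$. So $|m|\ge\min_{u_0\le u\le1/2}(u-u^b)>0$. ∎

### A.8 Proof of Theorem 3.5

(a) There is a unit vector $u$ orthogonal to every $V_\ell$, and $g(z)\ge c|\langle u,z\rangle|$. Hence
$$\Delta_N\ge c\,\big|\max_i\langle u,x_i\rangle-\max_j\langle u,y_j\rangle\big| .$$
The difference of the maxima is $\langle u,m\rangle+Z_N/\sqrt{2\log N}$, where $Z_N$ converges in law to a difference of independent Gumbel variables. The limit has a continuous distribution function. So the probability that $Z_N$ lies in a deterministic interval of length $O(\varepsilon_N)$ tends to zero, uniformly in its position.

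(b) Almost surely the two empirical measures converge weakly to $\mu$ and $\gamma$. Suppose that on this event $\Delta_N\to0$ along a subsequence. The empirical laws of the optimal pairs are tight. Since $g$ is continuous, any weak limit is a coupling with $g(x-y)=0$. Then $m\in\mathcal T$, which contradicts $\tau(m)>1$. ∎

## B Proof of Proposition 4.1

This is the standard null space argument [11, Chapter 4]. Choose $C_0$ such that every $z\in E$ equals $X\beta$ for some $\beta$ with $\|\beta\|_1\le C_0\|z\|_\infty$. If $\lambda<1/C_0$, removing a nonzero residual lowers the objective. So every minimizer $\hat\beta$ has least $\ell_1$ norm among the solutions of $X\beta=z$.

Let $S$ attain $g(z)$. There is a solution $\beta^0$ with $\|\beta^0_{S^c}\|_1\le C_0g(z)$. Put $\nu=\hat\beta-\beta^0\in\ker X$. From $\|\hat\beta\|_1\le\|\beta^0\|_1$ we get
$$\|\nu_{S^c}\|_1\le\|\nu_S\|_1+2\|\beta^0_{S^c}\|_1 .$$
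By compactness, the kernel condition gives $\|\nu_S\|_1\le(1-c)\|\nu_{S^c}\|_1$. Hence $\|\hat\beta_{S^c}\|_1\le Cg(z)$. Keeping the $M$ largest entries discards no more $\ell_1$ mass than this, and so leaves a residual of at most $Cg(z)$. Refitting can only reduce it. The bound $g\le\tilde g$ holds by definition. ∎

## C Proof of Proposition 5.1

(a) Here $\omega_1=\omega_2=\sqrt{2/\pi}$. So $H(s)=(\mathbb Ee^{-sw})^2$, where $w=\sqrt{2/\pi}\,e^{-\xi^2/2}$ and $\xi$ is standard normal. The density of $w$ is $1/|\xi(w)|\sim(2\log(1/w))^{-1/2}$ as $w\downarrow0$. Therefore $H(s)\sim(2s^2\log s)^{-1}$ and $a_N\sim\sqrt{2/(N\log N)}$. Apply Theorem 3.3 with $d/\kappa=2$.

(b) Let $\mu_1=\mathcal N(a,1)$ and $\gamma_1=\mathcal N(0,1)$. Condition (10) reads
$$\mu_1(A)\mu_1(A')+\gamma_1(A^c)\gamma_1(A'^c)\le1\quad\text{for all Borel }A,A'\subseteq\mathbb R .$$
By Cauchy–Schwarz it suffices to take $A'=A$. By the Neyman–Pearson lemma it suffices to take $A$ to be an upper half-line. The condition becomes $\sup_sF(s)\le1$ for the even function
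$$F(s)=\Phi(a/2+s)^2+\Phi(a/2-s)^2 .$$
The derivative $F'(s)$ has the sign of
$$\log\Phi(a/2+s)-\log\Phi(a/2-s)-as .$$
This expression vanishes at $0$. It is convex on $[0,\infty)$, because $\phi/\Phi$ is convex [18]. So $F'$ can change sign there only from negative to positive, and
$$\sup F=\max\{F(0),F(\infty)\}=\max\{2\Phi(a/2)^2,1\}.$$
Thus $(a,a)\in\mathcal T$ exactly when $a\le a_*$, which gives $\tau(m)=a/a_*$. ∎
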